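# Optimality Conditions of the ℓ₂-ℓ₀ Minimization Problem for Intermediate Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Soubies, Blanc-Féraud and Aubert ordered three necessary optimality conditions for $\ell_0$-regularized least squares: partial support coordinate-wise optimality, strict local optimality for the CEL0 relaxation, and L-stationarity. They identified the points that satisfy these conditions for extreme values of the penalty parameter $\lambda$ and left the intermediate range open. This paper addresses that range. For every $M\times N$ operator with the unique representation property and $N\ge2M$, and every signal observed in Gaussian noise, CEL0 preserves on average a fraction $e^{-o(M)}$ of the strict local minimizers until $\lambda$ is within logarithmic factors of the noise energy. For nearly tight frames, this holds with high probability over a polynomial range of $\lambda$. For Gaussian operators, we obtain asymptotically exact counts for the three conditions. We also sharpen the inclusion between the first two conditions and measure its strictness.

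**Keywords** $\ell_0$-regularized least-squares · CEL0 · Optimality conditions · Number of local minimizers

## 1 Introduction

Given $A\in\mathbb R^{M\times N}$ with $M<N$ and data $y\in\mathbb R^M$, a sparse solution of $Ax\approx y$ is commonly sought by minimizing
$$F_0(x)=\tfrac12\|Ax-y\|^2+\lambda\|x\|_0 .\tag{1}$$
The CEL0 relaxation [19] is the continuous function
$$\tilde F(x)=\tfrac12\|Ax-y\|^2+\sum_{i=1}^N\Big(\lambda-\tfrac12\big(\sqrt{2\lambda}-\|a_i\||x_i|\big)_+^2\Big),$$
where $a_i$ is the $i$th column of $A$. Practical algorithms for either function only certify a necessary optimality condition. We study how many points pass such a test.

### 1.1 Counting Optimal Points: A Brief Literature Review

Nikolova [16] described the local minimizers of $F_0$, and hierarchies of stronger conditions appear in [3,10,17]. Soubies, Blanc-Féraud and Aubert [20] placed CEL0 in the hierarchy (their Theorem 6) and determined the candidate sets for sufficiently small and sufficiently large $\lambda$ (their Theorem 7). They explored the remaining values numerically and asked for a theoretical analysis [20, Section 5.2].

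Related results concern individual minimizers. In [5,6], a sparse critical point is shown, under restricted isometry or convexity assumptions, to be sparser than all the others. It is also observed in [5] that a solution of $Ax=y$ with large nonzero entries is a local minimizer of the relaxation; these are the points we count. The interval of $\lambda$ on which a given minimizer survives is computed in [8]. For random dictionaries, [15] counts supports according to their residual by methods of statistical physics. We know of no published count of the candidate sets of [20] at intermediate $\lambda$.

Our proofs involve nearly singular square submatrices. Their least singular value is studied in [13] for deterministic matrices and in [18] for Gaussian ones. Here a small singular value is not enough, because every coefficient of the solution must be large.

### 1.2 Contributions and Roadmap

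After recalling the conditions in Section 2, we obtain the following results.

- We add explicit margins to the inclusion of [20, Theorem 6] and identify its exceptions (Section 3).
- Our main result, Theorem 2, bounds from below the number of strict local minimizers of $\tilde F$ for every $\lambda$ and every operator in general position (Section 4.1).
- We compute the asymptotic cardinalities of the three candidate sets for the Gaussian model simulated in [20] (Section 4.2).

### 1.3 Notations

We set
$$\tau=\sqrt{2\lambda},\qquad B=\binom NM,\qquad \kappa=\sqrt{2/\pi}.$$
The support of $x$ is $\sigma_x$, and $A_\omega$ consists of the columns indexed by $\omega$. The matrix $A$ has the unique representation property (URP) if any $M$ of its columns are independent. For $i\in\omega$, let
$$\delta_i(\omega)=\operatorname{dist}\big(a_i,\operatorname{span}A_{\omega\setminus i}\big),\qquad W(\omega)=\sum_{i\in\omega}\delta_i(\omega).$$
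The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line. The variables $g,g_0,g_1,\dots$ are independent standard Gaussians.

## 2 Necessary Optimality Conditions: Definitions and Known Results

When $A_\omega$ has full column rank, let $x^\omega$ be the least-squares solution supported in $\omega$. These points form the set $\mathcal S_0$ of strict local minimizers of $F_0$ [16]. We call $x^\omega$ an *interpolant* if $\#\omega=M$; its residual is zero.

Let $x\in\mathcal S_0$ and $r=y-Ax$. The following subsets of $\mathcal S_0$ are studied in [20].

- The set $\tilde{\mathcal S}$ of strict local minimizers of $\tilde F$. By [20, Proposition 1 and Theorem 3], it is characterized by
$$\|a_i\||x_i|>\tau\quad(i\in\sigma_x),\qquad|\langle a_j,r\rangle|<\tau\|a_j\|\quad(j\notin\sigma_x).\tag{2}$$
- The set $\mathcal S_{\rm L}$ of L-stationary points. By [20, Lemma 2], it is characterized by
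$$\sqrt L\,|x_i|\ge\tau\quad(i\in\sigma_x),\qquad|\langle a_j,r\rangle|\le\tau\sqrt L\quad(j\notin\sigma_x).\tag{3}$$
- The set $\mathcal S_{\rm CW}$ of partial support coordinate-wise points. Let $i_x$ minimize $|x_i|$ on $\sigma_x$ and let $j_x$ maximize $|\langle a_j,r\rangle|$ outside $\sigma_x$. The condition is that $F_0$ does not decrease when one refits after removing $i_x$, inserting $j_x$, or doing both. Only insertion is tested if $x=0$, and only removal if $\|x\|_0=M$.

For unit columns, [20, Theorem 4] gives $\tilde{\mathcal S}\subseteq\mathcal S_{\rm L}$ when $L\ge1$. If the URP also holds, [20, Theorem 6] gives $\mathcal S_{\rm CW}\subseteq\tilde{\mathcal S}$ outside a list of up to $2\#\mathcal S_0$ values of $\lambda$. By [20, Theorem 7], under the URP the three sets consist of the zero-residual points of $\mathcal S_0$ for small enough $\lambda$, and reduce to $\{0\}$ for large enough $\lambda$.

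We use three classical identities of stepwise regression. If $n_i$ is a unit vector of $\operatorname{span}A_\omega$ orthogonal to $A_{\omega\setminus i}$, then
$$|x^\omega_i|=|\langle n_i,y\rangle|/\delta_i(\omega).\tag{4}$$
Removing $i$ raises the squared residual by $(x_i^\omega)^2\delta_i(\omega)^2$. Inserting a column $a_j\notin\operatorname{span}A_\omega$ lowers it by $\langle a_j,r\rangle^2/\delta_j(\omega\cup j)^2$.

## 3 A Sharper Inclusion Property

**Theorem 1** *Let $A$ have unit columns, $\lambda>0$ and $x\in\mathcal S_{\rm CW}$. Put $\delta^-=\delta_{i_x}(\sigma_x)$, with $\delta^-=0$ if $x=0$, and $\delta^+=\delta_{j_x}(\sigma_x\cup j_x)$. Then*
$$\delta^-|x_i|\ge\tau\quad(i\in\sigma_x),\qquad|\langle a_j,r\rangle|\le\tau\delta^+\quad(j\notin\sigma_x).$$
*Consequently, $x\notin\tilde{\mathcal S}$ if and only if $\delta^-=1$ and $|x_{i_x}|=\tau$, or $\delta^+=1$ and $|\langle a_{j_x},r\rangle|=\tau$. If no two columns are orthogonal, then $\mathcal S_{\rm CW}\subseteq\tilde{\mathcal S}$ for every $\lambda$ other than the $N$ numbers $\langle a_k,y\rangle^2/2$.*

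*Proof.* Removal saves at least $\lambda$ in penalty, so $|x_{i_x}|\delta^-\ge\tau$. Insertion costs at most $\lambda$, so $|\langle a_{j_x},r\rangle|\le\tau\delta^+$. The latter bound is automatic if $\delta^+=0$, which covers $\|x\|_0=M$. The choice of $i_x$ and $j_x$ extends these bounds to all indices. Since $\delta^\pm\le1$, comparison with (2) gives the equivalence.

If no two columns are orthogonal, $\delta^-=1$ forces $\|x\|_0=1$ and $\delta^+=1$ forces $x=0$. In either exceptional case, $\tau=|\langle a_k,y\rangle|$ for some $k$. □

The gap between the two conditions is thus governed by the distances $\delta_i$. We next exploit the fact that these distances are small on many supports.

## 4 Quantifying Optimal Points

### 4.1 Deterministic Operators

**Assumption 1.** *The matrix $A$ has the URP and unit columns, with $M\ge3$ and $N\ge M+2$. The data satisfy $y\sim\mathcal N(y_0,\nu^2I)$, where $y_0\in\mathbb R^M$ is arbitrary and $\nu>0$.*

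This covers $y_0=Ax^\star$ for any signal $x^\star$. By (2), normalizing the columns does not change $\#\tilde{\mathcal S}$. By (4), almost surely each $x^\omega$ has support exactly $\omega$, so $\#\mathcal S_0=\sum_{k\le M}\binom Nk$. We put
$$\rho=\tau/\nu,\qquad\Omega=3+6e\log(M+2),\qquad Q=M\|A\|^2/N .$$
One has $Q\ge1$, with equality for tight frames. If $\|A_\omega\|^2\le2$ whenever $\#\omega\le k$, where $k\le N$, then $Q\le4M/k$. Thus $Q$ is small for matrices with a restricted isometry property of high order.

**Theorem 2 (Number of CEL0 minimizers)** *Under Assumption 1, the following hold for every $\lambda>0$.*

1. *One has*
$$\mathbb E\,\#\tilde{\mathcal S}\ \ge\ \frac{B}{\binom{M+2}2}\exp\Big(-\rho\Omega-\rho^2\Omega\min\{2\rho,\Omega/2\}\Big).$$
2. *For $\varepsilon>0$ and $1\le m\le\min\{M,N-M\}$,*
$$\mathbb P\Big(\#\tilde{\mathcal S}\ge\frac{B}{2\binom{M+m}m}\Big)\ \ge\ 1-C_\varepsilon\,\rho\sqrt{Q+\log M}\;M\,m^{-21/20+\varepsilon}.$$
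*For $m=2$, this probability is also at least $1-2\rho\Omega$.*
3. *If $N\ge2M$, the expected fractions of interpolants outside $\mathcal S_{\rm CW}$, $\tilde{\mathcal S}$ and $\mathcal S_{\rm L}$ are at most $\rho M$, $2\rho\sqrt M$ and $2\rho\sqrt{M/L}$, respectively.*

**Corollary 1** *Let Assumption 1 hold, with $N\ge2M$ and $M\to\infty$.*

1. *If $\lambda=O(\nu^2)$, then $\mathbb E\#\tilde{\mathcal S}\ge M^{-O(1)}\#\mathcal S_0$. If $\lambda=o(\nu^2M/\log^2M)$, then $\mathbb E\#\tilde{\mathcal S}=e^{-o(M)}\#\mathcal S_0$.*
2. *If $\lambda Q\le\nu^2M^\gamma$ for a fixed $\gamma<1/10$, there is $b=b(\gamma)>0$ such that $\#\tilde{\mathcal S}\ge e^{-M^{1-b}}\#\mathcal S_0$ with probability tending to one.*
3. *If $y_0=0$, $Q=M^{o(1)}$ and $\lambda\ge\nu^2M^{0.96}$, then*
$$\mathbb E\#(\mathcal S_{\rm CW}\setminus\{0\})\le e^{-(1-o(1))\lambda/\nu^2}\;\mathbb E\#(\tilde{\mathcal S}\setminus\{0\}).$$

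The proofs are in Appendix B. Since $\#\mathcal S_0\ge2^M$, the first two assertions say that CEL0 leaves the exponential growth rate of the number of minimizers unchanged. The same follows for $\mathcal S_{\rm L}$ with $L\ge1$. When $N$ is polynomial in $M$, the usual statistical choice $\lambda\asymp\nu^2\log N$ is covered by assertion 1, and also by assertion 2 if $Q=M^{o(1)}$.

*Remark 1* An operator-independent upper bound cannot be much smaller than $\#\mathcal S_0$. Suppose that all columns are within distance $\eta$ of one another. For $\#\omega\ge2$, one has $\delta_i(\omega)\le\eta$ and $|\langle a_j,r\rangle|\le\eta\|y\|$. As $\eta\to0$, all these points $x^\omega$ satisfy (2) with probability tending to one.

### 4.2 Gaussian Operators

Define
$$\psi(t)=\mathbb Ee^{-t|g|}=e^{t^2/2}\operatorname{erfc}(t/\sqrt2),\qquad\varphi(t)=\int_0^\infty\frac{ue^{-u}}{\sqrt{u^2+t^2}}\,du .$$
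Both functions decrease from $1$ and are of order $1/(1+t)$. The products $t\psi(t)$ and $t\varphi(t)$ increase to $\kappa$ and $1$, respectively. With $s=2M\sqrt{\lambda/\pi}$, set
$$P_{\rm CW}=e^{-\lambda}\varphi(s),\qquad\tilde P=\psi\Big(\frac s{\sqrt M}\Big),\qquad P_{\rm L}=\psi\Big(\frac s{\sqrt M+\sqrt N}\Big).$$

**Theorem 3 (Exact asymptotics)** *Let the entries of $A$ and $y$ be independent standard Gaussians, and let $L=\|A\|^2$. Let $M\to\infty$ with $N\ge2M$ and $\log N=o(M)$, and let $\lambda=\lambda_M>0$ be any sequence.*

1. *Let $(\mathcal S,P)$ be $(\tilde{\mathcal S},\tilde P)$ or $(\mathcal S_{\rm L},P_{\rm L})$. If $BP\to\infty$, then $\#\mathcal S/(BP)\to1$ in probability. If $BP\to0$, then $\mathbb P(\mathcal S=\{0\})\to1$.*
2. *One has $\mathbb E\#(\mathcal S_{\rm CW}\setminus\{0\})\sim BP_{\rm CW}$. If $\lambda=o(\sqrt M/\log M)$, then $\#\mathcal S_{\rm CW}/(BP_{\rm CW})\to1$ in probability.*

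The proof is in Appendix C. The three conditions start rejecting a positive fraction of the interpolants at the distinct scales $\lambda\asymp M^{-2}$, $M^{-1}$ and $N/M^2$ (the last two coincide when $N\asymp M$). For $M^{-1}\ll\lambda\ll\sqrt M/\log M$, we get, in probability,
$$\#\tilde{\mathcal S}\sim\frac{B}{\sqrt{2\lambda M}},\qquad\frac{\#\mathcal S_{\rm CW}}{\#\tilde{\mathcal S}}\sim e^{-\lambda}\sqrt{\frac\pi{2M}} .$$
Theorem 3 also shows that a polynomial loss is unavoidable in Theorem 2(1), and that the scale for $\tilde{\mathcal S}$ in Theorem 2(3) is optimal.

## 5 Discussion

*Support-Based Conditions versus Exact Relaxations* The minimizers counted here have $M$ nonzero entries, so our results are consistent with the uniqueness of sparse critical points in [5,6]. CEL0 accepts them because near-dependence of the columns inflates their coefficients. The removal test multiplies a coefficient by $\delta_i$ and cancels this inflation.

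*Remaining Questions* For operators with large $Q$, our bounds at $\lambda\gtrsim\nu^2$ hold only in expectation. We do not claim that the exponent $1/10$ is optimal. For deterministic operators, we have no lower bound on $\#\mathcal S_{\rm CW}$ beyond Theorem 2(3).

# Appendices

## A Preliminary Lemmas

By (2) and (4), an interpolant belongs to $\tilde{\mathcal S}$ exactly when $y$ avoids $M$ slabs of total width $2\tau W(\omega)$. The third bound below adapts Bang's argument [2] to Gaussian measure; see [1,4] for its use with Lebesgue measure.

**Lemma 1** *Under Assumption 1, let $\#\omega=M$ and $W=W(\omega)$. Then*
$$\mathbb P(x^\omega\in\tilde{\mathcal S})\ge\max\big\{1-\rho W,\ e^{-\rho W-2\rho^3W},\ e^{-\rho W-\rho^2W^2/2}\big\}.$$

*Proof.* Rescale so that $\nu=1$ and $\tau=\rho$. Let $x=A_\omega^{-1}y$ and $p=\mathbb P(\min_i|x_i|>\rho)$. By (4), $\mathbb P(|x_i|\le t)\le\kappa t\delta_i$. This gives the first bound.

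For the second, let $f$ be the density of $x$, whose precision matrix $A_\omega^TA_\omega$ has unit diagonal. Put $K(x)=\{i:|x_i|\le\rho\}$ and $k(x)=\#\{i:|x_i|<3\rho\}$. For signs $\epsilon\in\{\pm1\}^{K(x)}$, let $x^\epsilon=x+2\rho\sum_{i\in K(x)}\epsilon_ie_i$. Averaging $\log f(x^\epsilon)$ over the signs and applying Jensen's inequality gives
$$\operatorname{avg}_\epsilon f(x^\epsilon)\ge f(x)\,e^{-2\rho^2\#K(x)}.$$
Up to null sets, $z=x^\epsilon$ satisfies $\min_i|z_i|>\rho$ and $k(z)=k(x)$. Each such $z$ has one preimage $(x,\epsilon)$ for each subset $K\subseteq\{i:|z_i|<3\rho\}$, and the weights $2^{-\#K}$ sum to $(3/2)^{k(z)}$. The maps are piecewise translations, so
$$p=\int(2/3)^{k(x)}\operatorname{avg}_\epsilon f(x^\epsilon)\,dx\ge\exp\big(-\log(3/2)\,\mathbb Ek(x)-2\rho^2\,\mathbb E\#K(x)\big).$$
Now use $\mathbb E\#K(x)\le\kappa\rho W$, $\mathbb Ek(x)\le3\kappa\rho W$ and $3\kappa\log(3/2)<1$.

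For the third bound, let $u(y)$ maximize $\|y+u\|$ among the vectors $u=\rho\sum_i\pm\delta_in_i$, with ties broken in a fixed order. Put $T(y)=y+u(y)$. Flipping one sign shows that $|\langle n_i,T(y)\rangle|\ge\rho\delta_i$ for all $i$. Adding the optimality inequalities at $y$ and $y'$ gives $\langle y-y',u(y)-u(y')\rangle\ge0$. Thus $T$ is an injective piecewise translation, and
$$p\ge\mathbb E\exp\big(-\langle y-y_0,u(y)\rangle-\|u(y)\|^2/2\big).$$
Here $\|u(y)\|\le\rho W$ and $\mathbb E|\langle y-y_0,u(y)\rangle|\le\kappa\rho W$. Jensen's inequality concludes. □

The next two lemmas find supports with small $W$ inside any set of columns.

**Lemma 2** *Let $A$ have the URP and unit columns. Every set $V$ of $M+2$ indices contains a set $\omega$ of size $M$ with $W(\omega)\le\Omega$.*

*Proof.* Let $n=M+2$ and $\gamma=1/\log n<1$. Let $b_i\in\mathbb R^2$, $i\in V$, be the rows of a basis matrix of $\ker A_V$. By the URP, they are pairwise independent. For a generic basis, $b_i=\pm(1,t_i)/w_i$ with $w_i>0$ and distinct $t_i$.

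For each $q\in V$ we have $\sum_i\det(b_i,b_q)a_i=0$. Let $\omega=V\setminus\{p,q\}$ and $i\in\omega$. Taking the inner product of this relation with $n_i$, and then exchanging $p$ and $q$, gives
$$\delta_i(\omega)\le\min\Big\{\frac{w_i|t_p-t_q|}{w_p|t_i-t_q|},\ \frac{w_i|t_p-t_q|}{w_q|t_i-t_p|}\Big\}.\tag{5}$$
Choose $p\ne q$ with $w_p\ge w_q$ minimizing $|t_p-t_q|/(w_pw_q^\gamma)$. This choice and (5) are invariant under affine changes of the $t_i$ and a common scaling of the $w_i$. We may therefore assume $t_q=0$, $w_q=1$ and $|t_p|=w_p\ge1$. Then
$$|t_i-t_j|\ge\max\{w_i,w_j\}\min\{w_i,w_j\}^\gamma\qquad(i\ne j).\tag{6}$$
With $u_i=1+|t_i|$, inequality (5) gives
$$\delta_i(\omega)\le\frac{w_i}{\max\{|t_i|,1-|t_i|\}}\le\frac{3w_i}{u_i}.$$

The indices with $w_i<u_i/n$ contribute at most $3$ to $W(\omega)$. List the other indices with $t_i\ge0$ by increasing $t_i$; the list starts with $q$. If $j$ immediately precedes $i$, then (6) gives $u_i-u_j\ge w_i(u_j/n)^\gamma=w_iu_j^\gamma/e$. Using $\gamma(1-z)\le1-z^\gamma$ on $[0,1]$, we obtain
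$$\frac{w_i}{u_i}\le e\,u_j^{-\gamma}\Big(1-\frac{u_j}{u_i}\Big)\le\frac e\gamma\big(u_j^{-\gamma}-u_i^{-\gamma}\big).$$
These terms sum to at most $e/\gamma$. The same holds for $t_i\le0$, so $W(\omega)\le3+6e/\gamma=\Omega$. □

To make $W$ tend to zero, we use the following theorem of Cohen, Pohoata and Zakharov [7]: *given $k\ge2$ points $p_l\in[0,1]^2$ and lines $\ell_l\ni p_l$, there are $l\ne l'$ with $\operatorname{dist}(p_{l'},\ell_l)\le C_\varepsilon k^{-2/3+\varepsilon}$.*

We need a homogeneous form. Let $z_1,\dots,z_k\in\mathbb R^3$ be nonzero with $\sum\|z_l\|^2\le3$, and let $\Pi_l\ni z_l$ be planes through the origin. Then
$$\min_{l\ne l'}\operatorname{dist}(z_{l'},\Pi_l)\le C_\varepsilon k^{-7/6+\varepsilon}.\tag{7}$$
Indeed, we may assume $k\ge12$. At least $k/6$ of the vectors have norm at most $\sqrt{6/k}$ and attain their largest absolute coordinate at the same position, say the third. Dividing each by that coordinate places them in $[-1,1]^2\times\{1\}$, where the planes cut out lines. The theorem of [7] then gives (7).

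As in the application to Heilbronn's triangle problem in [7], our planes will be spanned by close pairs.

**Lemma 3** *Let $A$ have the URP, $M\ge3$ and $1\le m\le M$. Every set $V$ of $M+m$ indices contains a set $\omega$ of size $M$ with*
$$W(\omega)\le C_\varepsilon\|A_V\|\,M\,m^{-21/20+\varepsilon}.$$

*Proof.* Scale so that $\|A_V\|=1$. The projections of the columns on any $d$-dimensional subspace then have total squared norm at most $d$. Write $\operatorname{vol}(H)=\det(A_H^TA_H)^{1/2}$, and let $\Delta>0$ be the least volume of an $M$-subset of $V$.

*Step 1: close pairs.* Let $H\subset V$ have size $M-2$. Project the other $m+2$ columns on the plane orthogonal to $A_H$. At least $m/2+2$ projections have squared norm at most $4/m$. Order these by angle modulo $\pi$ and pair consecutive ones. This gives at least $m/4$ disjoint pairs whose angles sum to at most $\pi$. Hence there is a family $\mathcal P(H)$ of at least $m/8$ disjoint pairs with angle at most $8\pi/m$. With $C_0=32\pi$,
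$$\operatorname{vol}(H\cup E)\le C_0m^{-2}\operatorname{vol}(H)\qquad(E\in\mathcal P(H)).\tag{8}$$

*Step 2: nearly minimal supports.* Let $\omega\subset V$ have size $M$ and $\operatorname{vol}(\omega)\le K\Delta$. Replacing $i\in\omega$ by $l\in V\setminus\omega$ gives a volume at least $\Delta$. Therefore
$$\delta_i(\omega)\le K\min_{l\in V\setminus\omega}\operatorname{dist}(a_l,\operatorname{span}A_{\omega\setminus i})\le Km^{-1/2}.\tag{9}$$
For distinct $i,i'\in\omega$, put $H=\omega\setminus\{i,i'\}$. By (8), $\Delta\le C_0m^{-2}\operatorname{vol}(H)$, so
$$\delta_i(\omega)\delta_{i'}(\omega)\le\operatorname{vol}(\omega)/\operatorname{vol}(H)\le C_0Km^{-2}.\tag{10}$$

*Step 3: a dichotomy.* Let $\omega_0$ have volume $\Delta$. If at most one $\delta_i(\omega_0)$ exceeds $m^{-21/20}$, then (9) shows that $\omega_0$ satisfies the lemma.

Otherwise, remove two such indices to get a set $H$ with $\operatorname{vol}(H)\le m^{21/10}\Delta$. By (8), Step 2 applies to each $\omega_E=H\cup E$, $E\in\mathcal P(H)$, with $K=C_0m^{1/10}$. All the distances $\delta_i(\omega_E)$ are thus at most $C_0m^{-2/5}$, and all but one are at most $\theta=C_0m^{-19/20}$. It follows that
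$$W(\omega_E)\le3C_0m^{-2/5}+\sum_{i\in H}\min\{\theta,\delta_i(\omega_E)\}.\tag{11}$$

*Step 4: averaging over the pairs.* Fix $i\in H$ and project on the three-dimensional space orthogonal to $A_{H\setminus i}$. For $E\in\mathcal P(H)$, let $\Pi_E$ be the plane spanned by the two projected columns of $E$, and let $z_E$ be one of them. The pairs are disjoint, so (9) gives
$$\delta_i(\omega_E)\le K\operatorname{dist}(z_{E'},\Pi_E)\qquad(E'\ne E).$$
Apply (7) to the $k$ pairs with the largest values of $\delta_i(\omega_E)$. The $k$th largest value is then at most $C_\varepsilon Kk^{-7/6+\varepsilon}$, a bound that is trivial for $k=1$. Splitting the sum at $k=m^{9/10}$ gives
$$\sum_{E}\min\{\theta,\delta_i(\omega_E)\}\le C_\varepsilon\sum_{k\le m+1}\min\big\{m^{-19/20},\,m^{1/10+\varepsilon}k^{-7/6}\big\}\le C_\varepsilon m^{-1/20+\varepsilon}.$$
Sum over $i\in H$ and divide by $\#\mathcal P(H)\ge m/8$. By (11) and $m\le M$, the average of $W(\omega_E)$ is at most $C_\varepsilon Mm^{-21/20+\varepsilon}$. □

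## B Proofs of Theorem 2 and Corollary 1

### B.1 Assertions 1 and 2

Let $V$ be a uniformly random set of $M+m$ indices, independent of $y$. Let $\omega(V)$ be the support given by Lemma 2 or Lemma 3. Each support lies in $\binom{N-M}m$ of the $\binom N{M+m}$ sets $V$. Hence, for almost every $y$,
$$\#(\tilde{\mathcal S}\setminus\{0\})\ge\frac B{\binom{M+m}m}\;\mathbb P_V\big(x^{\omega(V)}\in\tilde{\mathcal S}\big).\tag{12}$$
Assertion 1 follows by taking $m=2$ and using Lemmas 1 and 2.

By Lemma 1 and Markov's inequality, the probability in (12) is at least $1/2$, except for a set of $y$ of probability at most $2\rho\,\mathbb E_VW(\omega(V))$. For $m=2$, Lemma 2 bounds this by $2\rho\Omega$.

For general $m$, we use the matrix Chernoff inequality [21, Theorem 5.1.1], which remains valid for sampling without replacement [9]:
$$\mathbb E_V\|A_V\|^2\le(e-1)\tfrac{M+m}N\|A\|^2+\log M\le4(Q+\log M).$$
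Lemma 3 then gives
$$\mathbb E_VW(\omega(V))\le C_\varepsilon\sqrt{Q+\log M}\,Mm^{-21/20+\varepsilon},\tag{13}$$
which proves assertion 2.

### B.2 Assertion 3

Let $\bar\delta$ be the average of $\delta_i(\omega)$ over all $\#\omega=M$ and $i\in\omega$. Draw distinct indices $p_l,q_l$, $1\le l<M$, uniformly at random, and let $n$ be a unit vector orthogonal to all the $a_{p_l}$. Then $\bar\delta=\mathbb E|\langle a_{q_l},n\rangle|$.

Exchanging $p_l$ with $q_l$ preserves the law of the indices. Hence, with independent random signs $\epsilon_l$,
$$\begin{aligned}(M-1)\bar\delta&\le\mathbb E\sup_{\|v\|\le1}\sum_l\big(|\langle a_{q_l},v\rangle|-|\langle a_{p_l},v\rangle|\big)\\&\le2\,\mathbb E\sup_{\|v\|\le1}\sum_l\epsilon_l|\langle a_{p_l},v\rangle|\le2\,\mathbb E\Big\|\sum_l\epsilon_la_{p_l}\Big\|\le2\sqrt{M-1}.\end{aligned}$$
The third inequality is the contraction principle for Rademacher sums [12, Section 4.2].

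By (2) and (4), the expected fraction of interpolants outside $\tilde{\mathcal S}$ is at most $\kappa\rho M\bar\delta\le2\rho\sqrt M$. For $\mathcal S_{\rm L}$, replace $\rho$ by $\rho/\sqrt L$. Finally, almost surely an interpolant can fail the removal test only if $|\langle n_i,y\rangle|<\tau$ for some $i$. This has probability at most $\rho M$. □

### B.3 Corollary 1

For $N\ge2M$, one has $B\le\#\mathcal S_0\le(M+1)B$. Assertion 1 thus follows from Theorem 2(1).

For assertion 2, apply Theorem 2(2) with $m=\lceil M^{1-2b}\rceil$, choosing $b,\varepsilon>0$ so that $(1-2b)(21/20-\varepsilon)>1+\gamma/2$. Then use $\binom{M+m}m\le(2M)^m$.

For assertion 3, take $m=\lceil M^{0.955}\rceil$. By (13), at least half of the sets $V$ have $W(\omega(V))=o(1)$. By (12) and the third bound of Lemma 1,
$$\mathbb E\#(\tilde{\mathcal S}\setminus\{0\})\ge Be^{-o(\rho^2)}.$$
On the other hand, the removal test requires $|\langle n_i,y\rangle|\ge\tau$ for some $i$. When $y_0=0$, every nonempty support therefore satisfies
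$$\mathbb P(x^\omega\text{ passes the removal test})\le M\,\mathbb P(|g|\ge\rho)\le Me^{-\lambda/\nu^2}.\tag{14}$$
Summing over $\omega$ completes the proof. □

## C Proof of Theorem 3

Write $\mu_\omega=\min_{i\in\omega}|x_i^\omega|$ and $\xi_k=\min_{1\le i\le k}|g_i|$, and let $\mathcal E$ denote a standard exponential variable. For a threshold $\theta>0$, put $t=\kappa M\theta$.

We use the following property of Wishart matrices [14, Theorem 3.2.12]. If $G$ has dimension $k$, $n\ge k$ degrees of freedom and scale matrix $\Lambda$, then for fixed $v\ne0$,
$$v^T\Lambda^{-1}v\,/\,v^TG^{-1}v\sim\chi^2_{n-k+1}.\tag{15}$$

### C.1 A Single Support

Let $\#\omega=k=M-d\ge1$ and $G=A_\omega^TA_\omega$. Given $A_\omega$, the coefficient vector $x$ is $\mathcal N(0,G^{-1})$ and is independent of $\|r\|^2\sim\chi_d^2$. The joint density of $(G,x)$ is proportional to
$$(\det G)^{d/2}\exp\big(-\tfrac12\operatorname{tr}G(I+xx^T)\big).$$
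Thus, given $x$, the matrix $G$ is Wishart with $M+1$ degrees of freedom and scale $(I+xx^T)^{-1}$. The density of $x$ is proportional to $(1+\|x\|^2)^{-(M+1)/2}$, so $x$ has the law of $(g_1,\dots,g_k)/\chi_{d+1}$. Since $\delta_i^{-2}=(G^{-1})_{ii}$, (15) yields the joint representation
$$\mu_\omega=\frac{\xi_k}{\chi_{d+1}},\qquad\mu_\omega^2\,\delta_{i_x}(\omega)^2=\frac{\chi_{d+2}^2}{1+\mu_\omega^{-2}},\qquad\|r\|=\chi_d,\tag{16}$$
where $\xi_k,\chi_d,\chi_{d+1},\chi_{d+2}$ are independent. For $d=0$, this gives
$$\mathbb P(x^\omega\in\mathcal S_{\rm CW})=\mathbb Ee^{-\lambda(1+\mu_\omega^{-2})}=e^{-\lambda}\,\mathbb E\frac{\xi_M}{\sqrt{\xi_M^2+2\lambda}}.\tag{17}$$

The function $-\log\mathbb P(|g|>u)$ is convex with slope $\kappa$ at zero. Under the quantile coupling, $U_k=\kappa k\xi_k$ therefore satisfies $U_k\le\mathcal E$ and $U_k\to\mathcal E$. If $h>0$ is nondecreasing and $h(u)/u$ is nonincreasing, then $\mathbb Eh(\mathcal E)\ge h(1)/e$ and
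$$0\le\mathbb Eh(\mathcal E)-\mathbb Eh(U_M)\le h(1)\,\mathbb E\big[\max\{1,\mathcal E\}(1-U_M/\mathcal E)\big]=o(1)\,h(1).$$
Take $h(u)=\mathbb P(|g|<u/t)$ and $h(u)=u/\sqrt{u^2+s^2}$. For $\#\omega=M$ we obtain, uniformly in $\theta$ and $\lambda$,
$$\mathbb P(\mu_\omega>\theta)\sim\psi(t),\qquad\mathbb P(x^\omega\in\mathcal S_{\rm CW})\sim P_{\rm CW}.\tag{18}$$

### C.2 Supports of Size Less Than M

Let $R(\theta)$ count the supports with $1\le\#\omega<M$, $\mu_\omega\ge\theta$ and $\|A^Tr\|_\infty\le4N\theta$. Let $R_{\rm CW}$ count the supports of these sizes with $x^\omega\in\mathcal S_{\rm CW}$. We claim that, uniformly,
$$\mathbb ER(\theta)=o(B\psi(t)),\qquad\mathbb ER_{\rm CW}=o(BP_{\rm CW}).\tag{19}$$

Since $N\ge2M$,
$$b_d:=\tbinom N{M-d}/B\le(2M/N)^de^{-d(d-1)/(2M)}.$$
For every nonempty support, (16) gives $\mathbb P(\mu_\omega\ge\theta)\le\min\{1,1/\theta\}\le CM\psi(t)$. By the first inequality in (14), the removal test is passed with probability at most $CM^2P_{\rm CW}$. These two bounds make the terms $d>M^{2/3}$ negligible.

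The variable $T=\max_{j\notin\omega}|\langle a_j,r\rangle|/\|r\|$ is the maximum of at least $M$ independent copies of $|g|$, and is independent of $(A_\omega,y)$. For large $M$, $\mathbb P(T<\sqrt{\log M})\le e^{-M^{1/3}}$, so the same two bounds make this event negligible.

It remains to treat $1\le d\le M^{2/3}$ and $T\ge\sqrt{\log M}$. We use the small-ball bound $\mathbb P(\chi_d\le u)\le(u\sqrt{e/d})^d$. By (16), the contribution of $d$ to $\mathbb ER(\theta)/B$ is at most
$$\begin{aligned}b_d\,\mathbb P\Big(\chi_d\le\frac{4N\theta}{\sqrt{\log M}}\Big)\mathbb P\Big(\chi_{d+1}\le\frac{2\mathcal E}t\Big)&\le\Big(\frac{Ct}{\sqrt{d\log M}}\Big)^d\min\Big\{1,\Big(\frac{C\sqrt d}t\Big)^{d+1}\Big\}\\&\le\Big(\frac C{\sqrt{\log M}}\Big)^d\psi(t).\end{aligned}$$
Summing over $d$ proves the first claim.

Inserting $j_x$ lowers the squared residual by $\chi_d^2T^2/(T^2+\chi_{d-1}^2)$, where $\chi_{d-1}$ is a further independent variable and $\chi_0=0$. On $T\ge1$, the insertion test thus requires $\chi_d^2\le2\lambda(1+\chi_{d-1}^2)$. This event has probability at most $\min\{1,(C\sqrt\lambda)^d\}$ and is independent of the removal test.

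With $X=\chi_{d+2}^2/2$, the removal test requires $\chi_{d+1}\le\xi_k\sqrt{(X-\lambda)_+/\lambda}$. We have $\mathbb E\xi_k^{d+1}\le(Cd/M)^{d+1}$ and
$$\mathbb E(X-\lambda)_+^{(d+1)/2}\le\frac{e^{-\lambda}(1+\lambda)^{d/2}}{\Gamma(d/2+1)}\int_0^\infty(1+u)^{d+1}e^{-u}du\le e^{-\lambda}(1+\lambda)^{d/2}C^dd^{(d+1)/2}.$$
The removal probability is therefore at most
$$\frac{e^{-\lambda}}{M\sqrt\lambda}\Big(\frac{Cd}M\Big)^d(1+1/\lambda)^{d/2}.$$
If $s\ge1$, the product of the two probabilities is at most $(Cd/M)^dP_{\rm CW}$. If $s<1$, the insertion probability alone satisfies this bound. Summing over $d$ proves (19). Together with (18), this gives the expectation in assertion 2.

### C.3 Concentration of the Number of Interpolants

Let $Y(\theta)=\#\{\omega:\#\omega=M,\ \mu_\omega>\theta\}$. Split a support of size $M$ as $\omega=I\cup J$ with $\#J=j$, and let $\mathcal F$ be generated by $(y,A_I)$. Put $q_j=\mathbb P(\mu_\omega>\theta\mid\mathcal F)$. Two supports with intersection $I$ are both counted with probability $\mathbb Eq_j^2$. By Jensen's inequality this is nonincreasing in $j$, so it suffices to study $1\le j\le j_0=\lceil M/4\rceil$.

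Let $w$ be the norm of the projection of $y$ on $(\operatorname{span}A_I)^\perp$. Choose an orthonormal basis of this space whose first vector points along that projection. Let $H\in\mathbb R^{j\times j}$ hold the coordinates of the projected columns of $A_J$, with first row $h$ and remaining rows $H'$. Put
$$\Sigma=(A_I^TA_I)^{-1},\qquad\bar x=A_I^+y,\qquad Z=A_I^+A_J,$$
where $+$ denotes the pseudoinverse. Given $\mathcal F$, the matrix $H$ is standard Gaussian and independent of $Z$, whose columns are independent $\mathcal N(0,\Sigma)$ vectors.

Let $u$ be a unit vector of $\ker H'$ with a random sign, and let $\beta=\langle h,u\rangle$. Then
$$x_J=wu/\beta,\qquad x_I=\bar x-Zx_J.\tag{20}$$
Given $\mathcal F$, the variables $\beta$, $u$ and $Zu$ are independent. They are standard Gaussian, uniform on the sphere and $\mathcal N(0,\Sigma)$, respectively.

We have $\mathbb E\min_iu_i^2=\mathbb E\xi_j^2/j\le2/(\kappa^2j^3)$. With $\alpha^2=2w^2M^2/j^3$, Markov's inequality and integration over $\beta$ give
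$$\mathbb P(\mu_\omega>\theta\mid\mathcal F,\beta)\le\min\{1,\alpha^2/(t\beta)^2\},\qquad q_j\le C(1+\alpha)\psi(t).\tag{21}$$
As $w^2\sim\chi_j^2$, it follows that $\mathbb Eq_j^2\le CM^2\psi(t)^2$.

Now let $j=j_0$. By (15), $1/(v^T\Sigma v)\sim\chi^2_{j+1}$ for each unit vector $v$. Chi-square tail bounds and polarization show that, on an event $\mathcal G\in\mathcal F$ of probability $1-o(1)$, the number $w^2/j-1$ and all entries of $j\Sigma-\mathrm{Id}$ and $\bar x$ are at most $M^{-1/4}$ in absolute value.

Fix $K\ge1$, and condition on $\mathcal F$ and $\beta$, assuming $\mathcal G$ and $|\beta|\le K/\max\{1,t\}$. Write $u=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Up to the factor $w/\|\zeta\|$ in its first block, $\beta x$ equals the Gaussian vector
$$(\zeta,\ \beta\bar x-wZu).$$
That factor tends to $1$ in probability, so by monotonicity we may replace it by constants $1\pm o(1)$. Entrywise, the resulting vector has mean $o(1)$ and covariance $\mathrm{Id}+o(1)$.

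Consider the number of its coordinates of absolute value at most $\theta|\beta|=t|\beta|/(\kappa M)$. For each fixed $l$, every $l$-dimensional marginal density is $(2\pi)^{-l/2}+o(1)$ on the corresponding cube. The $l$th factorial moment of this number is therefore $(t|\beta|)^l+o(1)$. Bonferroni's inequalities give, uniformly,
$$\mathbb P(\mu_\omega>\theta\mid\mathcal F,\beta)=e^{-t|\beta|}+o(1).$$

This range of $\beta$ has probability at most $CK\psi(t)$. Its complement contributes at most $C\psi(t)/K$ to $q_{j_0}$, by (21) if $t>1$ and by the Gaussian tail if $t\le1$. Outside $\mathcal G$, we use (21) and $\mathbb E\alpha^4\le C$. Letting $M\to\infty$ and then $K\to\infty$ yields
$$\mathbb Eq_{j_0}^2\le(1+o(1))\,\psi(t)^2\quad\text{uniformly in }\theta.\tag{22}$$

For two uniformly random supports, $j$ is hypergeometric with mean at least $M/2$. Hence $\mathbb P(j<j_0)\le e^{-M/8}$ by Hoeffding's inequality [11]. Separating the cases $j=0$, $1\le j<j_0$ and $j\ge j_0$ gives
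$$\frac{\mathbb EY(\theta)^2}{(\mathbb EY(\theta))^2}\le\frac1{\mathbb EY(\theta)}+CM^2e^{-M/8}+1+o(1).$$
Thus $Y(\theta)/(B\psi(t))\to1$ in probability whenever $B\psi(t)\to\infty$.

### C.4 Proof for $\tilde{\mathcal S}$ and $\mathcal S_{\rm L}$

Let $\ell=\sqrt M$ for $\tilde{\mathcal S}$ and $\ell=\sqrt M+\sqrt N$ for $\mathcal S_{\rm L}$. By standard Gaussian norm estimates and $\log N=o(M)$, there is $\eta\to0$ such that all column norms (respectively, $\|A\|$) lie in $[(1-\eta)\ell,(1+\eta)\ell]$ with probability $1-o(1)$.

Put $\theta_\pm=\tau/((1\mp\eta)\ell)$. For large $M$ we have $(1+\eta)^2\ell^2\le4N$. On the above event, (2) and (3) then give, almost surely,
$$Y(\theta_+)\le\#(\mathcal S\setminus\{0\})\le Y(\theta_-)+R(\theta_-).$$
Moreover, $\psi(\kappa M\theta_\pm)\sim P$. If $BP\to\infty$, the result follows from (19) and Section C.3.

If $BP\to0$, Markov's inequality gives $\mathcal S\subseteq\{0\}$ with probability $1-o(1)$. In this case $\tau$ is exponentially large in $M$, so with probability $1-o(1)$ we have $\tau>\|y\|$ and hence $0\in\mathcal S$.

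### C.5 Proof for $\mathcal S_{\rm CW}$

Assume $\lambda=o(\sqrt M/\log M)$, and keep the notation of Section C.3 with $j=j_0$. Write (20) as $x_i=\bar x_i+\langle z_i,x_J\rangle$. Here $-z_i$ is the $i$th row of $Z$ for $i\in I$, while $z_i=e_i$ and $\bar x_i=0$ for $i\in J$.

The number $1/\delta_i(\omega)$ is the norm of the $i$th row of $A_\omega^{-1}$, so it is at least $\|H^{-T}z_i\|$. The first coordinate of $H^{-T}z_i$ is $(x_i-\bar x_i)/w$. Its other coordinates give
$$\delta_i(\omega)^{-2}\ge v_i^T(H'^TH')^+v_i,\qquad v_i=z_i-(x_i-\bar x_i)h/w\in u^\perp .$$

Condition on $(\mathcal F,u,h,Z)$, which determines $x$, $i_x$ and the $v_i$. On $u^\perp$, the matrix $H'^TH'$ is orthogonally invariant and has the spectrum of $H'H'^T$. It is thus a standard Wishart matrix of dimension $j-1$ with $j$ degrees of freedom. By (15),
$$\delta_{i_x}(\omega)^2\le2\mathcal E/\|v_{i_x}\|^2,$$
with $\mathcal E$ independent of $(\mathcal F,u,h,Z)$.

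Define
$$D=\min\Big\{1,\ 3\max_{i\in\omega}\max\Big(\big|\|z_i\|^2-1\big|,\ \frac{|\langle z_i,h\rangle|}w,\ \Big|\frac{\|h\|^2}{w^2}-1\Big|,\ |\bar x_i|\Big)\Big\}.$$
Expanding the square gives $\|v_i\|^2\ge(1-D)(1+x_i^2)$. For $i\in I$, conditionally on $\mathcal F$ we have $z_i\sim\mathcal N(0,\Sigma_{ii}\mathrm{Id})$, and $1/\Sigma_{ii}\sim\chi_{j+1}^2$. Gaussian and chi-square tail bounds therefore give
$$\mathbb P(D>\eta)\le CMe^{-cM\eta^2}\qquad(\eta>0).$$

The removal test now requires $\mathcal E\ge\lambda(1-D)(1+\mu_\omega^{-2})$. Take $\eta=\log M/\sqrt M$ and $f(\mu)=e^{-\lambda(1-\eta)(1+\mu^{-2})}$. Then
$$\mathbb P(x^\omega\in\mathcal S_{\rm CW}\mid\mathcal F)\le\mathbb E[f(\mu_\omega)\mid\mathcal F]+e^{-\lambda}\,\mathbb E[e^{\lambda D}\mathbf 1_{D>\eta}\mid\mathcal F].\tag{23}$$

We have $f(\mu)=\int_0^\infty f'(\theta)\mathbf 1_{\mu>\theta}\,d\theta$ with $f'\ge0$. By Minkowski's inequality, (18) and (22), the first term of (23) has $L^2$ norm at most $(1+o(1))\mathbb Ef(\mu_\omega)$. By (17), (18) and $\lambda\eta\to0$, this equals $(1+o(1))P_{\rm CW}$.

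For the second term,
$$\mathbb E\,e^{2\lambda D}\mathbf 1_{D>\eta}\le CM\sum_{l\ge1}e^{2\lambda\eta(l+1)-cl^2\log^2M},$$
which decays faster than any power of $M$. Since $\varphi(s)\ge cM^{-5/4}$, that term has $L^2$ norm $o(P_{\rm CW})$.

Two interpolants with $j\ge j_0$ therefore both belong to $\mathcal S_{\rm CW}$ with probability at most $(1+o(1))P_{\rm CW}^2$. The pairs with $j<j_0$ add at most $Ce^{-M/8}/P_{\rm CW}=o(1)$ to the normalized second moment. Since $BP_{\rm CW}\to\infty$, Chebyshev's inequality and (19) complete the proof. □

## References

1. E. Bakaev and A. Polyanskii. Optimal partial plank coverings. arXiv:2607.27483, 2026.
2. T. Bang. A solution of the "plank problem". *Proceedings of the AMS*, 2:990–993, 1951.
3. A. Beck and N. Hallak. Proximal mapping for symmetric penalty and sparsity. *SIAM Journal on Optimization*, 28(1):496–527, 2018.
4. K. Bezdek. Tarski's plank problem revisited. arXiv:0903.4637, 2009.
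5. M. Carlsson, D. Gerosa, and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems*, 36(11):115014, 2020.
6. J. Chirinos-Rodríguez, C. Févotte, and E. Soubies. Optimization landscape of ℓ₀-Bregman relaxations. arXiv:2511.12157, 2025.
7. A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. *Inventiones Mathematicae*, 240, 2025.
8. M. Essafri, L. Calatroni, and E. Soubies. Relax and follow: ℓ₀-path computation with ℓ₀-Bregman relaxations. arXiv:2606.02176, 2026.
9. D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.
10. H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68(5):1517–1537, 2020.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
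12. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
13. Y. Liu and Y. Wang. On the decay of the smallest singular value of submatrices of rectangular matrices. *Asian-European Journal of Mathematics*, 9, 2016.
14. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
15. Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima. Sparse approximation based on a random overcomplete basis. arXiv:1510.02189, 2015.
16. M. Nikolova. Description of the minimizers of least squares regularized with ℓ₀-norm. Uniqueness of the global minimizer. *SIAM Journal on Imaging Sciences*, 6(2):904–937, 2013.
17. A. Patrascu and I. Necoara. Iteration complexity analysis of random coordinate descent methods for ℓ₀ regularized convex problems. arXiv:1403.6622, 2014.
18. Y. Shmalo. Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249, 2026.
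19. E. Soubies, L. Blanc-Féraud, and G. Aubert. A continuous exact ℓ₀ penalty (CEL0) for least squares regularized problem. *SIAM Journal on Imaging Sciences*, 8(3):1607–1639, 2015.
20. E. Soubies, L. Blanc-Féraud, and G. Aubert. New insights on the optimality conditions of the ℓ₂-ℓ₀ minimization problem. *Journal of Mathematical Imaging and Vision*, 62:808–824, 2020.
21. J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.
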